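# PCA of high dimensional random walks in arbitrary potentials: every smooth landscape looks quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA projections of stretches of neural network training are often compared to those of a random walk in a flat or quadratic potential. We ask what other projections a random walk can produce in an arbitrary potential with bounded curvature, and find that in high dimensions there are almost none. From any initialization, most time windows are nearly congruent to a stationary Ornstein-Uhlenbeck trajectory. Over $N$ windows in $d$ dimensions the truncated mean square discrepancy is $O((\Delta+\log N)/N+1/d)$, where $\Delta$ is the initial excess loss, and all three terms are necessary. No convexity or mixing is assumed. It follows that in most windows the first $k$ PCA components explain essentially no more of the variance than they do in flat space. We generalize to finite step sizes, and show that the late time correlations of spherical spin glasses are translation invariant at every temperature.

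## 1 Introduction

A neural network is trained in a space with far too many dimensions to draw. A common remedy is to project the trajectory onto its leading principal components (Lorch, 2016; Li et al., 2018), in the hope that the resulting curve says something about the loss landscape.

Antognini and Sohl-Dickstein (2018) showed how much of this picture appears with no landscape at all. A high dimensional random walk in flat space projects to Lissajous curves, and its $k$th component explains a fraction $6/(\pi k)^2$ of the variance. (See also Hess, 2000; Moore and Ahmed, 2017; Kabluchko and Marynych, 2022.) They then treated a walk in a quadratic potential, the Ornstein-Uhlenbeck (OU) process, and compared both models with windows cut from the beginning, middle and end of real training runs. Their comparison raises a question: *what else could such a window have looked like?* A real landscape has saddles, plateaus and curved valleys. Can these produce windows unlike those of any stationary OU process, and if so, how many?

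In this paper we answer this question for gradient descent with isotropic Gaussian noise. We prove that a window can differ from every stationary OU trajectory only by dissipating free energy, and we bound the supply of free energy. Two consequences follow. The flat space value of about 61% for the first component is a ceiling for typical windows in every landscape. Mean field glassy dynamics also becomes stationary on fixed time scales, whether or not it ever equilibrates. Finally, we give explicit landscapes which show that our count of exceptional windows has the right order.

The usual justification of the OU model assumes that the iterates stay in a region where the loss is nearly quadratic (Mandt et al., 2016). We make no such assumption. In the physics of glasses, stationarity on fixed time scales is part of the aging ansatz of Cugliandolo and Kurchan (1993). The proofs known to us require a quadratic Hamiltonian (Ben Arous et al., 2001), sufficiently high temperature (Dembo et al., 2007; Auffinger and Biswas, 2026), or a log-Sobolev inequality (Fan et al., 2025). Those works also identify the limit in their models, which we do not.

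Our approach starts from the idea that a law which dissipates little behaves like an equilibrium. Cugliandolo et al. (1997) used it to bound violations of the fluctuation-dissipation relation, and Balasubramanian et al. (2022) and Liu et al. (2024) developed it for sampling. We also use the classical spectral representation of equilibrium correlations. These tools describe averages, whereas PCA is applied to a single trajectory. To pass from one to the other we condition on a noisy measurement, in the spirit of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The new step is a measurement that fixes the shape of the whole window while adding only $O(1/d)$ to the dissipation.

## 2 PCA of random walks in an arbitrary potential

### 2.1 Preliminaries

Let $V\in C^\infty(\mathbb R^d)$ be bounded below, with Hessian $H$ satisfying $\|H(x)\|_{\rm op}\le L$ everywhere. We consider

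$$dx_t=-\nabla V(x_t)\,dt+dB_t,\qquad B_t=W_t/\sqrt d, \tag{1}$$

where $W$ is a standard Brownian motion. The noise covariance has trace 1, which is only a choice of units. We write

$$\theta=\frac1{2d},\qquad g=|\nabla V|,\qquad Q(s,u)=|x_s-x_u|^2 .$$

The squared distances $Q$ determine a window up to a rigid motion, and so they determine its PCA.

Suppose for a moment that $V=\frac12\sum_i\alpha_i(x^{(i)})^2$ with $\alpha_i>0$, and that the walk is stationary. In high dimensions $Q(s,u)$ is then close to its mean $D_\mu(|s-u|)$, where $\mu$ is the distribution of the curvatures $\alpha_i$ and

$$D_\mu(\tau)=\int_{[0,\infty)}\frac{1-e^{-\alpha\tau}}{\alpha}\,\mu(d\alpha). \tag{2}$$

At $\alpha=0$ the integrand is $\tau$, which describes flat space. Let $\mathcal M_L$ be the set of probability measures on $[0,\infty)$ with mean at most $L$. This set is weakly compact, and Jensen's inequality gives $\tau e^{-L\tau}\le D_\mu(\tau)\le\tau$ for its members.

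For general $V$ we define the *defect* of a window by

$$\delta([t,t+T])=\frac1T\min_{\mu\in\mathcal M_L}\ \max_{s,u\in[t,t+T]}\big|Q(s,u)-D_\mu(|s-u|)\big|. \tag{3}$$

It is small when all the pairwise distances in the window agree with those of one stationary OU process.

**Theorem 1.** *Start Eq. 1 at any point $x_0$. Put $\Delta=V(x_0)-\inf V$ and $\delta_j=\delta([jT,(j+1)T])$. For all $T>0$, $d\ge1$ and $N\ge2$,*

$$\frac1N\sum_{j=0}^{N-1}\mathbb E\min(1,\delta_j^2)\le C\left(\frac{\Delta+\log N}{N}+\frac1d\right), \tag{4}$$

*where $C\le e^{c(1+LT)}$ for an absolute constant $c$.*

Call a probability density *regular* if it is smooth and positive and has a finite second moment. Its free energy and its dissipation are

$$F(\rho)=\int V\rho+\theta\int\rho\log\rho,\qquad I(\rho)=\int|\nabla V+\theta\nabla\log\rho|^2\rho .$$

Most of the proof is devoted to a single window. We will show that if $x_0$ is drawn from a regular density $\rho$, independently of $B$, then

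$$\mathbb E\min\big(1,\delta([0,T])^2\big)\le C\left(T\,I(\rho)+\frac1d\right). \tag{5}$$

The process $x_{Ts}/\sqrt T$ solves Eq. 1 in the potential $V(\sqrt T\,\cdot)$. This rescaling multiplies $L$ and $I$ by $T$ and preserves $\delta$ and $\Delta$, so we take $T=1$ in the proofs. The letter $C$ denotes varying constants of size at most $e^{c(1+L)}$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

We use four standard results.

**(a)** Let $\nu$ be a smooth positive probability density. The operator $\mathcal Af=\theta\nu^{-1}\nabla\cdot(\nu\nabla f)$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\nu)$. The diffusion $dy=\theta\nabla\log\nu(y)\,dt+dB$ does not explode, is reversible with respect to $\nu$, and has semigroup $e^{t\mathcal A}$ (Bakry et al., 2014, §3.2).

**(b)** A symmetric Markov semigroup satisfies $\|\sup_s|P_sf|\,\|_{L^2}\le c\|f\|_{L^2}$ with $c$ absolute (Stein, 1970).

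**(c)** A functional $Z$ of $W$ satisfies $\|Z-\mathbb EZ\|_{L^6}\le c\,\|\,|\mathsf DZ|\,\|_{L^6}$ with $c$ absolute. Here $|\mathsf DZ|$ is the largest derivative of $Z$ in a direction $h$ with $\int|\dot h|^2=1$ (Pisier, 1986).

**(d)** From a fixed starting point, the law $\rho_t$ of $x_t$ is regular for $t>0$, and $F(\rho_s)-F(\rho_t)=\int_s^tI(\rho_u)\,du$ for $0<s<t$ (Ambrosio et al., 2008, §11.2).

### 2.2 Comparison with a stationary walk

Let $\nu$ be regular with $I=I(\nu)<\infty$, and put $b=\theta\nabla\log\nu$. In this subsection norms and inner products are those of $L^2(\nu)$.

Since $\nabla V$ grows at most linearly, it lies in $L^2(\nu)$, and hence so does $b$. Integration by parts gives $-\langle b,\nabla V\rangle=\theta\int(\operatorname{tr}H)\,\nu\le L/2$. We expand $I=\|\nabla V+b\|^2$, and then write $\|b\|^2=\langle b,\nabla V+b\rangle-\langle b,\nabla V\rangle$, to obtain

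$$\|g\|^2+\|b\|^2\le I+L,\qquad 2\|b\|^2\le L+2\sqrt{I(I+L)}. \tag{6}$$

Now draw $x_0$ from $\nu$. Let $y$ be the stationary diffusion in (a), started at $y_0=x_0$ and driven by the same noise as $x$. Then

$$\frac{d}{ds}(x_s-y_s)=-\big(\nabla V(x_s)-\nabla V(y_s)\big)-(\nabla V+b)(y_s).$$

Each $y_s$ has law $\nu$, so Grönwall's inequality gives

$$\mathbb E\zeta^2\le e^{2L}I,\qquad \zeta=\max_{s\le1}|x_s-y_s|. \tag{7}$$

The mean square displacement of $y$ has exactly the form of Eq. 2. The coordinate functions $f_i$ satisfy $\mathcal Af_i=b_i\in L^2(\nu)$, so by essential self-adjointness they lie in the domain of $\mathcal A$. Let $\Sigma_i$ be the spectral measure of $f_i$ for $-\mathcal A$, and put $\mu'(d\alpha)=2\alpha\sum_i\Sigma_i(d\alpha)$. Then

$$\mathbb E|y_\tau-y_0|^2=2\sum_i\int(1-e^{-\alpha\tau})\,\Sigma_i(d\alpha)=D_{\mu'}(\tau).$$

The mass of $\mu'$ is $-2\sum_i\langle f_i,b_i\rangle=2\theta d=1$, and its mean is $2\|b\|^2$.

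Suppose that $I\le1$. By Eq. 6 this mean exceeds $L$ by at most $C\sqrt I$. If it does exceed $L$, multiply all the curvatures by the factor that brings the mean down to $L$. For $\tau\le1$ the integrand of Eq. 2 is $\frac12$-Lipschitz in $\alpha$, so this changes $D_{\mu'}$ by at most $C\sqrt I$. Together with Eq. 7 and Minkowski's inequality, this produces $\mu\in\mathcal M_L$ with

$$\max_{\tau\le1}\big|\,\mathbb E|x_\tau-x_0|^2-D_\mu(\tau)\big|\le C\sqrt{I(\nu)}. \tag{8}$$

Eq. 8 concerns only an average. Without mixing, different parts of $\nu$ can generate windows of different shapes, and we must show that almost all of these shapes have the OU form.

### 2.3 Walks from a fixed starting point

Write $\mathbb E_x$ for expectation when $x_0=x$. Grönwall's inequality gives $\max_{s\le1}|x_s-x|\le e^L(g(x)+\max_{s\le1}|B_s|)$. The moments of the last maximum are bounded uniformly in $d$, and therefore

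$$\|x_s-x_{s'}\|_{L^6}\le C(1+g(x))\,|s-s'|^{1/2},\qquad s,s'\in[0,1]. \tag{9}$$

We first show that the starting point nearly determines $Q$. Perturb $W$ in a direction $h$ with $\int|\dot h|^2=1$. The derivative $\xi_s$ of $x_s$ solves $\dot\xi=-H(x_s)\xi+\dot h/\sqrt d$ with $\xi_0=0$. Hence $|\xi_s-\xi_{s'}|\le C|s-s'|^{1/2}/\sqrt d$.

The derivative of $Q(s,u)$ is $2\langle x_s-x_u,\xi_s-\xi_u\rangle$. With $\gamma=|s-s'|+|u-u'|$ it follows that

$$\big|\mathsf D\big(Q(s,u)-Q(s',u')\big)\big|\le\frac C{\sqrt d}\Big(|x_s-x_{s'}|+|x_u-x_{u'}|+\gamma^{1/2}|x_s-x_u|\Big).$$

By (c) and Eq. 9, the corresponding increment of $Q-\mathbb E_xQ$ has sixth moment at most $C(1+g(x))^6d^{-3}\gamma^3$. The exponent 3 exceeds the number of time parameters, and $Q(0,0)=0$. Kolmogorov's continuity estimate thus gives

$$\mathbb E_x\max_{s,u\le1}|Q(s,u)-\mathbb E_xQ(s,u)|^2\le\frac{C(1+g(x))^2}{d}. \tag{10}$$

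We next consider the *displacement profile* $\Psi_\tau(x)=\mathbb E_x|x_\tau-x|^2$. It is built from solutions of the backward equation with smooth coefficients and polynomial initial data, so it is smooth on $[0,1]\times\mathbb R^d$. By Itô's formula,

$$\psi_\tau(x):=\partial_\tau\Psi_\tau(x)=1-2\,\mathbb E_x\langle x_\tau-x,\nabla V(x_\tau)\rangle .$$

The Jacobian $J_\tau=\partial x_\tau/\partial x$ has operator norm at most $e^L$, and

$$\nabla\psi_\tau(x)=-2\,\mathbb E_x\big[(J_\tau-\mathrm{Id})^{\mathsf T}\nabla V(x_\tau)+J_\tau^{\mathsf T}H(x_\tau)(x_\tau-x)\big].$$

Eq. 9 then gives

$$|\nabla\psi_\tau(x)|+|\nabla\Psi_\tau(x)|\le C(1+g(x)). \tag{11}$$

The profile also controls the gradient. Taking expectations in Eq. 1 shows that

$$\nabla V(x)=-\mathbb E_x(x_1-x)-\int_0^1\mathbb E_x\big(\nabla V(x_s)-\nabla V(x)\big)\,ds,$$

and so

$$g(x)\le(1+L)\,\|\Psi(x)\|_\infty^{1/2}. \tag{12}$$

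### 2.4 Conditioning on a noisy measurement

We now prove Eq. 5. Let $x_0$ have regular density $\rho$. We may assume that $I(\rho)\le1$, so that $\mathbb E\,g(x_0)^2\le1+L$ by Eq. 6. Put $\varepsilon^2=I(\rho)+1/d$.

Let $\beta$ be a scalar Brownian motion independent of $x_0$ and $B$. We measure the displacement profile of the starting point through

$$Y_\tau=\Psi_\tau(x_0)+\sqrt\theta\,\beta_\tau,\qquad 0\le\tau\le1 .$$

By the Cameron-Martin formula, the conditional density of $x_0$ given $Y$ is

$$\nu^Y(x)\propto\rho(x)\exp\left(\frac1\theta\int_0^1\psi_\tau(x)\,dY_\tau-\frac1{2\theta}\int_0^1\psi_\tau(x)^2\,d\tau\right).$$

The first integral can be defined pathwise by integration by parts and is smooth in $x$. Thus $\nu^Y$ is almost surely regular. At the true starting point,

$$\theta\nabla\log\nu^Y(x_0)=\theta\nabla\log\rho(x_0)+\sqrt\theta\int_0^1\nabla\psi_\tau(x_0)\,d\beta_\tau .$$

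The last term has mean zero given $x_0$. The Itô isometry and Eq. 11 therefore give

$$\mathbb E\,I(\nu^Y)=I(\rho)+\theta\,\mathbb E\int_0^1|\nabla\psi_\tau(x_0)|^2\,d\tau\le C\varepsilon^2. \tag{13}$$

This is where high dimensionality does its work. The measurement reveals the whole profile to accuracy $d^{-1/2}$, and yet the conditional law dissipates hardly more than the original one.

Given $Y$, apply the construction of Section 2.2 to $\nu^Y$, obtaining the stationary walk $y$ and the distance $\zeta$. Put $f(x)=\|\Psi(x)-Y\|_\infty$ and define

$$m_1=I(\nu^Y)^{1/2},\qquad m_2=\mathbb E[\zeta^2\mid x_0,Y]^{1/2},$$

$$m_3=\mathbb E[f(x_0)\mid Y],\qquad m_4=\sup_{s\in\mathbb Q\cap[0,1]}\mathbb E[f(y_s)\mid x_0,Y].$$

Eqs. 7 and 13 bound the second moments of $m_1$ and $m_2$ by $C\varepsilon^2$. Since $f(x_0)=\sqrt\theta\,\|\beta\|_\infty$, we have $\mathbb Ef(x_0)^2\le4\theta$. This controls $m_3$ by Jensen's inequality, and it controls $m_4$ by (b) applied conditionally on $Y$. The sum $m=m_1+m_2+m_3+m_4$ is a function of $(x_0,Y)$ and satisfies

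$$\mathbb Em^2\le C\varepsilon^2. \tag{14}$$

Consider the event $m\le1$. Eq. 8 for $\nu^Y$ supplies $\mu\in\mathcal M_L$ with $\|\mathbb E[\Psi(x_0)\mid Y]-D_\mu\|_\infty\le Cm_1$. We also have $\|\mathbb E[\Psi(x_0)\mid Y]-Y\|_\infty\le m_3$, and so

$$\|Y-D_\mu\|_\infty\le Cm. \tag{15}$$

Because $f(x_0)\le m_4$, this implies $\|\Psi(x_0)\|_\infty\le C$. Eq. 12 then gives $g(x_0)\le C$, and Eq. 9 gives $\mathbb E_{x_0}g(x_s)^2\le C$ for $s\le1$.

Given $x_0$, the path $x$ is independent of $Y$. For $s+\tau\le1$ the Markov property therefore yields

$$\mathbb E_{x_0}Q(s,s+\tau)=\mathbb E[\Psi_\tau(x_s)\mid x_0,Y].$$

Applying Eq. 11 along the segment from $x_s$ to $y_s$, we find

$$|\Psi_\tau(x_s)-Y_\tau|\le C\big(1+g(x_s)+\zeta\big)\zeta+f(y_s).$$

For rational $s$, the Cauchy-Schwarz inequality bounds the conditional expectation of the right side by $C(m_2+m_2^2)+m_4\le Cm$. By Eq. 15 and continuity in $s$,

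$$\max_{s,u\le1}\big|\mathbb E_{x_0}Q(s,u)-D_\mu(|s-u|)\big|\le Cm\qquad\text{when }m\le1 .$$

When $m>1$ we simply use $\min(1,\delta)\le m$. In both cases

$$\min\big(1,\delta([0,1])\big)\le Cm+\max_{s,u\le1}|Q(s,u)-\mathbb E_{x_0}Q(s,u)| .$$

Squaring and using Eqs. 10 and 14 proves Eq. 5.

### 2.5 The supply of free energy

Return to a walk started at a fixed point $x_0$. If $t\in[j-1,j]$ then $[j,j+1]\subset[t,t+2]$, so $\delta_j\le2\delta([t,t+2])$. We apply Eq. 5 with $T=2$ and $\rho=\rho_t$, average over $t$, and sum over $j\ge2$. By (d),

$$\sum_{j=0}^{N-1}\mathbb E\min(1,\delta_j^2)\le2+C\left(F(\rho_1)-F(\rho_N)+\frac Nd\right). \tag{16}$$

It remains to bound the two free energies. Itô's formula for $V(x_t)$ gives

$$\mathbb EV(x_1)\le V(x_0)+\frac L2,\qquad \int_0^N\mathbb E\,g(x_t)^2\,dt\le\Delta+\frac{LN}2. \tag{17}$$

Let $z_t$ be the noiseless gradient flow from $x_0$. On $[0,1]$ the process $x_t-z_t$ equals $B_t$ plus a drift of size at most $Le^L\max_{s\le1}|B_s|$. By Girsanov's theorem, the relative entropy of $\rho_1$ with respect to $\mathcal N(z_1,\mathrm{Id}/d)$ is at most $Cd$. That Gaussian has density at most $d^{d/2}$, so

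$$F(\rho_1)\le V(x_0)+C+\tfrac14\log d. \tag{18}$$

In the other direction, suppose that $\rho$ has second moment $\sigma^2$ about some point. Since the Gaussian maximizes entropy,

$$\theta\int\rho\log\rho\ge\tfrac14\log d-\tfrac14\log(2\pi e\sigma^2). \tag{19}$$

By Eqs. 1 and 17, $\mathbb E|x_N-x_0|^2\le2N+2N(\Delta+LN/2)$. We insert this in Eq. 19 and use $\mathbb EV(x_N)\ge\inf V$. The terms in $\log d$ cancel, leaving $F(\rho_1)-F(\rho_N)\le C(\Delta+\log N)$. With Eq. 16 this proves Theorem 1. ∎

### 2.6 Flat space maximizes the explained variance

We now translate the result into PCA. Rescale the window to $[0,1]$, and let $\Pi$ be the projection of $L^2[0,1]$ onto functions of mean zero. The Gram operator of the centered trajectory is $G=-\frac12\Pi Q\Pi$, and its trace is $\frac12\iint Q$. Its eigenvalues are the PCA variances, and its eigenfunctions are the normalized projections of the trajectory.

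Define $G_\mu$ in the same way from $D_\mu(|s-u|)$. For the minimizing $\mu$ in Eq. 3,

$$\|G-G_\mu\|_{\rm HS}\le\delta/2,\qquad|\operatorname{tr}G-\operatorname{tr}G_\mu|\le\delta/2. \tag{20}$$

Every PCA variance is thus within $\delta/2$ of its OU value, and the projections belonging to isolated eigenvalues are close as well.

Let $R_k$ be the fraction of the trace contained in the $k$ largest eigenvalues. In flat space the eigenvalues are $(\pi i)^{-2}$, and this fraction is

$$\bar R_k=\frac6{\pi^2}\sum_{i=1}^k\frac1{i^2}.$$

**Theorem 2.** *For every $\mu$ and $k$ we have $R_k(G_\mu)\le\bar R_k$, with equality only when $\mu$ is concentrated at $0$. In the setting of Theorem 1, the Gram operators $G^{(j)}$ of the windows satisfy*

$$\frac1N\sum_{j=0}^{N-1}\mathbb E\big(R_k(G^{(j)})-\bar R_k\big)_+^2\le Ck\left(\frac{\Delta+\log N}N+\frac1d\right).$$

To prove this, first take a single curvature $\alpha>0$ and put $A=\alpha^2+4\alpha$. The Gram operator is $G_\alpha=\Pi K\Pi$, where $K$ has kernel $e^{-\alpha|s-u|}/(2\alpha)$. The operator $K$ is the inverse of $\alpha^2-\partial_s^2$ with boundary conditions $f'(0)=\alpha f(0)$ and $f'(1)=-\alpha f(1)$. Its eigenfunctions are $\cos(\omega_i(s-\frac12)+\frac{\pi i}2)$ for $i\ge0$, with eigenvalues $(\alpha^2+\omega_i^2)^{-1}$, where $\omega_i=\pi i+2\arctan(\alpha/\omega_i)$. In particular,

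$$\omega_i^2-\pi^2i^2=2(\omega_i+\pi i)\arctan(\alpha/\omega_i)\le4\alpha. \tag{21}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G_\alpha$. Interlacing gives $\lambda_i\ge(\alpha^2+\omega_i^2)^{-1}$. The boundary terms in the quadratic form of $K^{-1}$ are nonnegative, so $K$ is at most the inverse of $\alpha^2-\partial_s^2$ with Neumann conditions. These two facts give

$$\frac1{\pi^2i^2+A}\le\lambda_i\le\frac1{\pi^2i^2+\alpha^2}. \tag{22}$$

We need a better bound for $\lambda_1$. The eigenfunction of $K$ with $i=1$ has mean zero, so it is an eigenfunction of $G_\alpha$. Since $\omega_1<2\pi$, Eq. 22 forces its eigenvalue to be $\lambda_1$.

If $\alpha\le4$ then $\alpha/\omega_1\le4/\pi$, and $\arctan z\ge\frac23z$ on $[0,4/\pi]$ by concavity. The identity in Eq. 21 then gives $\omega_1^2-\pi^2\ge2\alpha$. If $\alpha\ge4$ then $\alpha^2\ge A/2$. In either case

$$\lambda_1\le\frac1{\pi^2+A/2}. \tag{23}$$

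Put $q_i=\pi^2i^2\lambda_i$, $P=\pi^2(k+1)^2\ge4\pi^2$, and $q=P/(P+A)$. By Eq. 22, $q_i\ge q$ for $i>k$. For $i\le k$, Eqs. 22 and 23 give

$$\frac{q_i}q-1\le\frac{4\alpha}{4\pi^2+\alpha^2},\qquad\frac{q_1}q-1\le-\frac A{4\pi^2+2A}.$$

Since $\sum_{i\ge2}i^{-2}<\frac23$,

$$\sum_{i\le k}\frac1{i^2}\left(\frac{q_i}q-1\right)\le\frac{8\alpha}{3(4\pi^2+\alpha^2)}-\frac A{4\pi^2+2A}<0 .$$

After clearing denominators, the last inequality reads $\alpha(3\alpha^2-4\alpha+12\pi^2-64)+16\pi^2>0$. This holds because the quadratic has no real root.

The first $k$ eigenvalues therefore sum to less than $q$ times their flat space value, while the others sum to at least $q$ times theirs. Hence $R_k(G_\alpha)<\bar R_k$. In general $G_\mu=\int G_\alpha\,\mu(d\alpha)$, with $G_0$ the flat space operator. The sum of the $k$ largest eigenvalues is convex and the trace is linear, which proves the first assertion.

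For the second, note that $\operatorname{tr}G_\mu\ge e^{-L}/6$ on $\mathcal M_L$. By Eq. 20 and the first assertion, $(R_k(G)-\bar R_k)\operatorname{tr}G\le\sqrt k\,\delta$. If $\delta\le e^{-L}/6$ then $\operatorname{tr}G\ge e^{-L}/12$, and otherwise we use $R_k\le1$. Thus $(R_k(G)-\bar R_k)_+\le C\sqrt k\min(1,\delta)$, and Theorem 1 completes the proof. ∎

The first two ceilings are 60.8% and 76.0%. In high dimensions, no landscape of bounded curvature can keep the walk appreciably above them without a continuing expenditure of free energy.

## 3 Generalizations

### 3.1 Finite step sizes

Consider gradient descent with step size $\eta\le1/L$, with Gaussian noise of covariance $(\eta/d)\,\mathrm{Id}$ added at each step. Its iterates are the values at multiples of $\eta$ of the process

$$d\tilde x_t=-\nabla V(\tilde x_{\underline t})\,dt+dB_t,\qquad\underline t=\eta\lfloor t/\eta\rfloor .$$

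Let each window contain $n$ steps, so that $T=n\eta$. *Theorems 1 and 2 then hold for $\tilde x$, with $1/n$ added inside the parentheses on the right.*

To see this, take $T=1$ and put $a_t=\nabla V(\tilde x_t)-\nabla V(\tilde x_{\underline t})$. By Taylor's theorem, one step changes $\mathbb EV$ by at most $-\frac\eta2\mathbb Eg^2+\frac12L\eta$. This gives Eq. 17 for the iterates, with the right side of its second inequality doubled. Since $\mathbb E|a_t|^2\le L^2(\eta^2\,\mathbb Eg(\tilde x_{\underline t})^2+\eta)$, we obtain

$$\int_0^{N+1}\mathbb E|a_t|^2\,dt\le C(\Delta+N/n). \tag{24}$$

In place of (d) we use the following inequality for the law $\tilde\rho_t$ of $\tilde x_t$ (Vempala and Wibisono, 2019; Balasubramanian et al., 2022):

$$\frac d{dt}F(\tilde\rho_t)\le-\frac34I(\tilde\rho_t)+\mathbb E|a_t|^2 .$$

It is stated there for integrable $e^{-V/\theta}$. We can arrange this by adding $\kappa|x-x_0|^2$ to $V$ and letting $\kappa\to0$ in the final bound. The proof of Eq. 18 is unchanged if $z$ is the noiseless discrete scheme, and Eq. 19 applies as before. Hence

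$$\int_1^NI(\tilde\rho_t)\,dt\le C(\Delta+\log N+N/n).$$

Finally, start the diffusion of Eq. 1 from $\tilde x_t$ at time $t$, using the same noise. On $[t,t+2]$ it stays within distance $p=e^{2L}\int_t^{t+2}|a_s|\,ds$ of $\tilde x$. A path with defect at most 1 on this interval has diameter at most 2, so the two values of $\min(1,\delta)$ differ by at most $6p$. We apply Eq. 5 to the diffusion and sum as in Section 2.5. Eq. 24 bounds the additional terms. Theorem 2 follows as before.

### 3.2 Late times in infinite dimensions

Weight decay removes the logarithm from Theorem 1. Suppose that for some $M$ and some $\kappa>0$,

$$V(x)\ge V(x_0)-M+\kappa|x|^2\qquad\text{for all }x. \tag{25}$$

We apply Eq. 19 about the origin and note that $\kappa\sigma^2-\frac14\log(2\pi e\sigma^2)$ is bounded below. With Eq. 18 and (d), this gives

$$\int_1^\infty I(\rho_t)\,dt\le M+C_{L,\kappa}. \tag{26}$$

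In the limit of infinite dimensions we can then describe every late window.

**Theorem 3.** *Let $V_d$ and the starting points be independent of the noise, and possibly random. Suppose that with probability tending to one they satisfy $\|H\|_{\rm op}\le L$ and Eq. 25, with $L,M,\kappa$ fixed. Suppose that $Q$ converges in probability, locally uniformly, to a deterministic function $Q_\infty$ as $d\to\infty$. Then every sequence of times $t\to\infty$ has a subsequence along which*

$$Q_\infty(t+s,t+u)\to D_\mu(|s-u|)$$

*locally uniformly in $s,u\ge0$, for some $\mu\in\mathcal M_L$.*

For the proof, let $\delta_\infty$ be the defect of $Q_\infty$ and fix $T$. Condition on a potential and starting point that satisfy the hypotheses. Integrate Eq. 5, for windows of length $2T$, over starting times in $[1,S]$, and use Eq. 26. Letting $d\to\infty$ and then $S\to\infty$ gives

$$\int_1^\infty\min\big(1,\delta_\infty([s,s+2T])^2\big)\,ds<\infty .$$

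For all $s\in[t-T,t]$ we have $\delta_\infty([t,t+T])\le2\delta_\infty([s,s+2T])$. Hence $\delta_\infty([t,t+T])\to0$ as $t\to\infty$.

Given a sequence $t_i\to\infty$, choose $T_i\to\infty$ so slowly that $T_i\,\delta_\infty([t_i,t_i+T_i])\to0$. Take a weakly convergent subsequence of the minimizers in Eq. 3. Weak convergence of $\mu$ implies locally uniform convergence of $D_\mu$, which proves the theorem. ∎

### 3.3 Spherical spin glasses

Theorem 3 also applies to Langevin dynamics on the unit sphere. Let $U_d$ be smooth functions on the sphere whose values, gradients and Hessian operator norms are bounded uniformly in $d$. Let $\mathcal S=\theta\nabla_S^2-\nabla_SU_d\cdot\nabla_S$ be the generator of the dynamics, where $\nabla_S^2$ is the spherical Laplacian.

Take a smooth cutoff $\chi$ supported in $[\frac12,2]$ and equal to 1 near 1, and put

$$V_d(x)=\chi(|x|)\,U_d(x/|x|)+|x|^2/4 .$$

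For $|x_0|=1$ this potential satisfies the curvature bound and Eq. 25 uniformly in $d$. Near the sphere, the generator of Eq. 1 in polar coordinates is

$$\theta\,\partial_r^2+\left(\frac{d-1}{2dr}-\frac r2\right)\partial_r+\frac1{r^2}\mathcal S .$$

As $d\to\infty$ the radius tends to 1 uniformly on bounded time intervals. The angular part is the spherical dynamics run with the clock $\int r^{-2}dt$, which tends to $t$. The two processes therefore have the same $Q_\infty$.

A Gaussian $p$-tensor has injective norm $O(\sqrt d)$ with high probability. The hypothesis on $U_d$ thus holds for every spherical mixed $p$-spin model of finite degree at every fixed positive temperature. If $\mathcal C=1-Q_\infty/2$ is the limiting correlation function of such a model, then every limit point of $\mathcal C(t+s,t+u)$ as $t\to\infty$ has the form

$$1-\frac12\int\frac{1-e^{-\alpha|s-u|}}{\alpha}\,\mu(d\alpha).$$

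It is translation invariant and, up to a constant, a positive mixture of decaying exponentials. This holds in the aging phase too. We do not prove that the limit point is unique.

## 4 Comparison to explicit landscapes

Theorem 1 is not a Taylor expansion. Take $V=d^{-1}\sum_i\cos(\sqrt d\,x^{(i)})$, for which $L=1$ and $\Delta\le2$. The variables $\sqrt d\,x^{(i)}$ are independent diffusions in a cosine potential. In every window a positive fraction of them cross a barrier, passing through regions of negative curvature. Yet most windows have the geometry of a walk in a *convex* quadratic potential.

The next three examples show that no term in Eq. 4 can be replaced by one of smaller order. In each, $T=1$ and $L$ is an absolute constant.

**Flat space.** Since $D_\mu$ depends only on the time difference,

$$\delta_j\ge\tfrac12\big|Q(j,j+\tfrac12)-Q(j+\tfrac12,j+1)\big| .$$

For $V=0$ the two terms are independent copies of $\chi_d^2/(2d)$. Hence $\mathbb E\min(1,\delta_j^2)\ge c/d$ in every window, for some $c>0$.

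**A long slope.** Let $V$ depend only on the first coordinate, with slope $-1$ until the loss has fallen by $\Delta-1$, after which it levels off. As $d\to\infty$, we have $Q(j,j+1)\to2$ in each of the first $\lfloor\Delta\rfloor-1$ windows. Since $D_\mu(1)\le1$, each of these has $\delta_j\ge1-o(1)$.

**Stick-slip motion driven by entropy.** The logarithm is needed even when $\Delta$ is bounded. We adapt the Prandtl-Tomlinson model of friction, letting free diffusion pull the spring. Write $x=(z,w)\in\mathbb R\times\mathbb R^{d-1}$ and $r=|w|$, and put

$$V=8\cos z+\phi(p),\qquad p=\tfrac1{36}\,\ell(r)-z .$$

Here $\ell$ is smooth, constant near 0, and equal to $\log r$ for $r\ge\frac12$. The function $\phi\ge0$ is smooth, has bounded first and second derivatives, and equals $p^2/2$ on $[-10,10]$. The Hessian of $V$ is then bounded uniformly in $d$. We start at $z=0$ and $r=1$, so that $\Delta\le16$.

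The pair $(z,r)$ is a diffusion with noise of size $d^{-1/2}$. As long as $|p|<10$ and $r>\frac12$, it converges on bounded time intervals to the solution of

$$\dot z=p+8\sin z,\qquad r\dot r=\tfrac12-\tfrac1{36}\,p .$$

The region $|p|\le9$, $r\ge1$ is invariant. Indeed, $\frac14\le r\dot r\le\frac34$ there, and $\dot p=\dot r/(36r)-p-8\sin z$ points inward at $p=\pm9$. Thus $r$ increases, $r^2\ge1+t/2$, and

$$z(t)\ge\tfrac1{72}\log(1+t/2)-9. \tag{27}$$

For $i\ge1$, when $z$ first reaches $2\pi i-\pi/2$ we have $\dot z\ge0$ and hence $p\ge8$. Because $r$ increases, at every later time with $z\in[2\pi i,2\pi i+\pi]$ we have $\dot z\ge p\ge8-3\pi/2>\pi$. So $z$ crosses this interval in less than unit time.

One of the windows that meet the crossing contains a displacement of at least $\pi/2$, and its defect is at least $\pi^2/4-1>1$. Since $|\dot z|\le17$, each window meets a bounded number of crossings. By Eq. 27, for all large $N$,

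$$\liminf_{d\to\infty}\ \sum_{j=0}^{N-1}\mathbb E\min(1,\delta_j^2)\ge c\log N .$$

## 5 Conclusions

We have shown that a high dimensional random walk in any potential of bounded curvature has, in most windows, the pairwise distances of a stationary OU process. The landscape enters the PCA of such a window only through one distribution of effective curvatures, and flat space is the case in which the leading components explain the most variance. For fixed accuracy and large $d$, the expected number of exceptions among $N$ windows is $O(\Delta+\log N)$, and this order is attained.

For this model of training, an OU-like projection is therefore no evidence that the loss is quadratic or convex near the trajectory. A first component well above 61% is informative, because it indicates that free energy is still being spent. This agrees with the way Antognini and Sohl-Dickstein read the dominant first component of their ResNet as drift. Their runs used momentum and minibatch noise, however, which our theorems do not cover. Our constants also grow exponentially with $LT$, and we do not know whether that is necessary.
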